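# Bang-Ride Optimal Control under Continuous Path Constraints: Sufficient Conditions and a Constant-Rank Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory is bang-ride if some constraint is active at almost every time. This work studies the property for smooth control-affine systems with one bounded measurable input and continuous mixed and state constraints. The starting point is the bang-ride theorem of Shi et al., which two examples show to need correction. We introduce a chain condition on Lie brackets that relaxes the classical one. Together with a controllability rank condition, it makes every time-optimal trajectory bang-ride, without constraint qualifications or assumptions on switching. The same holds for a terminal cost, unless the horizon is a local maximizer of the value function. Under the chain condition alone, every admissible trajectory can be replaced by a bang-ride one with the same endpoints and duration. When the bracket distributions have constant rank, we also prove converses. These characterize the systems for which all solvable terminal-cost problems have a bang-ride solution, and those for which the corrected theorem holds for all terminal costs.

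## I. INTRODUCTION

Common protocols for fast battery charging hold the current, the voltage, or another safety variable at its limit throughout the charge. When an optimal input is known to have this *bang-ride* form, the search for it reduces to deciding which constraint is active at each time. This is the idea behind optimization-free methods such as hybrid simulation [2].

Shi et al. [1, Thm. 3.1] state a general bang-ride theorem for nonlinear systems with mixed and state constraints. Their argument uses Pontryagin's maximum principle (PMP). Besides a Lie bracket condition, it needs a piecewise continuous input, first-order state constraints, at most one active constraint at a time, and an input jump whenever a state constraint becomes active. These are properties of an unknown optimal trajectory. This motivates three questions:

- *When is every optimal trajectory bang-ride, if nothing is known about its switching?*
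- *When is at least one optimal trajectory bang-ride?*
- *Which system properties are necessary for these conclusions?*

*Related Work:* With input bounds alone, bang-ride means bang-bang. Sufficient bracket conditions for that case are due to Krener [9] and Sussmann [10]; see also [11], [12]. The chain condition below is modeled on Sussmann's condition. Mixed constraints are treated in [13], and state constraints are added in [1].

For linear systems, Consolini and Piazzi [7] show that minimum-time rest-to-rest transfers saturate the input or the output almost everywhere. Wang et al. [8] analyze time-optimal control under polyhedral state constraints, assuming that there is no chattering. Bang-ride inputs have also been derived for a reduced battery model [3], for monotone systems [4], [5], and for linear diffusion [6]. Those works can identify the active constraint, but they depend on linearity or monotonicity.

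The converse relates to the rigidity of abnormal curves [17], [18], whose nondegenerate case corresponds to singular arcs of order one. Singular arcs of every order are needed here.

*Contribution:* For the first question, Theorem 3.1 corrects and extends [1, Thm. 3.1]. None of its five cases restricts the switching of constraints. Four of them need no constraint qualification, so they allow state constraints of any order, simultaneously active constraints, and chattering. The main tool replaces a short piece of a trajectory by one on which no constraint is active. No multipliers are used.

For the second question, Theorem 4.1 shows that under the chain condition, bang-ride trajectories reach everything that admissible trajectories reach. Controllability and convexity are not required.

For the third question, Theorem 5.1 shows that the system hypotheses of both theorems are necessary for terminal-cost problems, provided the bracket distributions have constant rank.

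*Outline:* Section II formulates the problem. Sections III, IV, and V answer the three questions in turn, and Section VI treats battery models. The proofs are collected in the Appendix.

*Notation:* Vector inequalities are componentwise, subscripts $x$ and $u$ denote partial derivatives, and "smooth" means $C^\infty$. The $L^p$ norm is $\|\cdot\|_p$. The letter $C$ denotes a positive constant that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Nonlinear Systems

Let $f$ and $g$ be smooth vector fields on an open set $X\subseteq\mathbb R^n$, and consider
$$\dot x=F(x,u):=f(x)+g(x)u \tag{1}$$
with a scalar measurable input. For a real number $u$, write $F^u:=f+ug$. The Lie bracket is $[a,b]:=b_xa-a_xb$. We write $\mathrm{ad}_ab:=[a,b]$ and $g_k:=\mathrm{ad}_f^kg$.

### B. Optimal Control Problem

The problem is
$$\begin{aligned}\min_{u,(t_f)}\quad&\phi(x(t_f))+\int_0^{t_f}l(x(t))\,dt\\ \text{s.t.}\quad&(1),\quad s(x,u)\le0,\quad h(x)\le0,\\&z(x(t_f))\ge0,\quad x(0)=x_0,\end{aligned}\tag{2}$$
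where $t_f$ is fixed or free. The vector functions $s$ and $h$ are continuous, and $s$ includes the bounds $u_{\min}\le u\le u_{\max}$. The cost $l$ is smooth. No regularity is imposed on $\phi$ and $z$.

A trajectory of (1) is *admissible* if $s\le0$ almost everywhere (a.e.) and $h\le0$ along it.

**Definition 2.1.** A pair $(x,u)$ is *slack* if $s(x,u)<0$ and $h(x)<0$. An admissible trajectory is *bang-ride* if the times at which it is slack form a null set.

Let $\mathcal R$ be the set of pairs $(T,\xi)$ such that an admissible trajectory goes from $x_0$ to $\xi$ in time $T$. For $l\equiv0$, the value function is
$$W(T):=\inf\{\phi(\xi)\mid (T,\xi)\in\mathcal R,\ z(\xi)\ge0\}.$$

### C. Problem Formulation

The classical conditions, imposed in [1] at the points of the optimal trajectory, are
$$[g,g_k](x)\in\mathrm{span}\{g_0(x),\dots,g_k(x)\},\quad k\ge0,\tag{3a}$$
$$\mathrm{span}\{g_k(x)\mid k\ge0\}=\mathbb R^n.\tag{3b}$$
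Theorem 3.1 of [1] combines (3) with the regularity conditions listed in Section I and a terminal rank condition. It asserts the bang-ride property in three settings: $l\equiv0$; free $t_f$ with $l\ne0$; and fixed $t_f$ with $l_x\ne0$. Each setting needs a further hypothesis.

**Example 2.1.** Take $\dot x=u$, $|u|\le1$, $h=x-1$, $x_0=0$, $t_f=3$, $\phi=-x$, and $l\equiv0$. Let $u=1/2$ on $[0,2]$ and $u=0$ on $(2,3]$. This input is optimal, because $x(3)=1$.

Condition (3) holds, $\dot h_u=1$, and $\phi_x\neq0$. The input jumps at the only entry time, and nothing switches at $0$ or $t_f$. Thus all hypotheses of [1, Thm. 3.1] hold, yet the trajectory is slack on $[0,2)$. The step that fails is the claim, in the proof of [1, Prop. 3.1], that the entry and terminal multipliers of $h$ both vanish. △

**Example 2.2.** Take $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, $x_0=(0,1)$, $l=1+x_2^2$, $\phi=-2x_1$, and $z=x_1-1$. The cost equals $\int(x_2-1)^2dt$. Hence $u\equiv0$ with $t_f=1$ is optimal, whether $t_f$ is fixed or free.

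This solution satisfies the hypotheses of the second and third settings of [1], and it is slack at all times. Here (3) is insufficient because it does not involve $l$. △

Our goal is a statement that excludes these examples and removes the assumptions on switching.

## III. Bang-Ride Control

### A. Introduction and System Properties

**Definition 3.1.** A *chain* at $(\bar x,\bar u)$ is a list of smooth vector fields $e_1=g,e_2,\dots,e_r$ near $\bar x$ such that, for all real $u$,
$$[e_j,F^u]=\sum_{i=1}^{\min(j+1,r)}c_{ij}(x,u)\,e_i,\qquad j=1,\dots,r,\tag{4}$$
where the $c_{ij}$ are smooth and $c_{j+1,j}(\bar x,\bar u)\ne0$ for $j<r$. The chain is *complete* if the vectors $e_j(\bar x)$ span $\mathbb R^n$.

The fields in a chain need not be independent.

**Remark 3.1 (Systems with chains).**

- A linear system has the chain $B,AB,\dots,A^{n-1}B$, which is complete iff the system is controllable.
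- The feedback linearizable form $\dot x_1=\alpha(x)+\beta(x)u$, $\dot x_{j+1}=x_j$, with $\beta\ne0$, has the complete chain $g,\partial_{x_2},\dots,\partial_{x_n}$.
- Sussmann [10] considers analytic systems with $[g,g_k]=\sum_{j\le k}a_{kj}g_j+b_kg_{k+1}$, where the coefficients are analytic and $|b_k|<1$. By the Noetherian property, some $g_r$ is locally an analytic combination of its predecessors. Then $g_0,\dots,g_{r-1}$ is a chain for $|\bar u|\le1$.

**Assumption 3.1 (System property).** The trajectory $(x,u)$ satisfies one of the following:

(a) A complete chain exists at $(x(t),u(t))$ for a.e. slack time $t$.

(b) Condition (3) holds at the points of the trajectory, and $u$ is continuous at a.e. $t$.

Alternative (b) contains the setting of [1]. The continuity requirement can be dropped when (3a) holds near the trajectory.

**Lemma 3.1.** If (3a) holds on an open set containing a trajectory and (3b) holds along it, then Assumption 3.1a holds.

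Section VI-B gives a system that has complete chains and violates (3a).

The slack times of a measurable input may have positive measure and contain no interval. Perturbing the input on that set moves the state, which can violate a mixed constraint at nearby times. The next lemma removes this difficulty.

**Lemma 3.2 (Local replacement).** Let $(x,u)$ be admissible. Let $t_0\in(0,t_f)$ be a slack time and a Lebesgue point of $u$, and suppose that a chain exists at $(x(t_0),u(t_0))$. Then there are $\delta,K>0$ with the following property. For every small $\rho>0$, some polynomial input $\tilde u$ on $I=[t_0,t_0+\rho]$ steers $x(t_0)$ to $x(t_0+\rho)$, has a trajectory that is slack at every $t\in I$, and satisfies
$$\int_I|\tilde u-u|^2dt\ge\delta^2\rho,\qquad\Big|\int_I(\tilde u-u)\,dt\Big|\le K\rho^2.\tag{5}$$
If the chain is complete, the linearization along the new trajectory is controllable on $I$.

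**Proposition 3.1.** Let an admissible trajectory from $x_0$ satisfy Assumption 3.1. If it is not bang-ride, then $(t_1,x(t_1))$ is an interior point of $\mathcal R$ for some $t_1\in(0,t_f)$. Consequently, $(T,x(t_f))\in\mathcal R$ for all $T$ near $t_f$.

### B. Qualification of Constraints

Proposition 3.1 moves the terminal time. To move the terminal state as well, we use the following assumption. It enters only one case of the main result.

**Assumption 3.2 (Constraint qualification).** The functions $s$ and $h$ are $C^1$, and the trajectory satisfies:

(a) For a.e. $t$, the pair $(x(t),u(t))$ lies in a fixed compact set $Q\subseteq\{s\le0\}$. At each point of $Q$, the derivatives $\partial s_i/\partial u$ of the active mixed constraints are all positive or all negative.

(b) If a state constraint is active at $t\in(0,t_f]$, there is $w\in\mathbb R$ such that $s(x(t),w)<0$ and $(h_i)_xF(x(t),w)>0$ for every active $h_i$.

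**Proposition 3.2.** Let an admissible trajectory from $x_0$ satisfy Assumptions 3.1 and 3.2. If it is not bang-ride, then $(t_f,\xi)\in\mathcal R$ for all $\xi$ near $x(t_f)$ with $h(\xi)\le0$.

### C. Main Result for Bang-Ride Control

A running cost is handled through one of the systems
$$dx/d\tau=F(x,u)/|l(x)|,\tag{6a}$$
$$\dot x=F(x,u),\quad\dot x_{n+1}=l(x).\tag{6b}$$
A trajectory of (1) gives one of (6a) by the time change $d\tau=|l|\,dt$, when $l\neq0$ along it. It gives one of (6b) by setting $x_{n+1}(0)=0$.

**Theorem 3.1.** An optimal trajectory $(x^\star,u^\star)$ of (2) is bang-ride in each of the following cases.

(a) $l\equiv0$, Assumption 3.1 holds, and $t_f$ is not a local maximizer of $W$; that is, $W(T)>W(t_f)$ for some $T$ arbitrarily near $t_f$.

(b) $l\equiv0$, Assumption 3.1 holds, and admissible trajectories of arbitrarily short duration lead from $x^\star(t_f)$ to points with $z\ge0$ and $\phi<\phi(x^\star(t_f))$.

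(c) $l\equiv0$, Assumptions 3.1 and 3.2 hold, and $x^\star(t_f)$ is not a local minimizer of $\phi$ on $\{h\le0,\ z\ge0\}$.

(d) $t_f$ is free, $l$ does not vanish along $x^\star$, and Assumption 3.1 holds for (6a). In particular, every time-optimal trajectory satisfying Assumption 3.1 is bang-ride.

(e) Assumption 3.1 holds for (6b).

**Remark 3.2 (Comparison with [1]).** Let $u^\star$ be piecewise continuous. Suppose that the rank qualification of [1], stated there for a.e. $t$, holds at every $t$ for both one-sided limits of $u^\star$. Then Assumption 3.2a holds with $Q$ the closure of the trajectory. An active state constraint has $\dot h_i(t^-)\ge0$ and $\partial\dot h_i/\partial u\ne0$, so a small change of $u^\star(t^-)$ gives the input $w$ in Assumption 3.2b.

The terminal hypothesis in (c) holds if the gradients of $\phi$, the active $z_i$, and the active $h_i$ are independent. Case (c) therefore repairs the first setting of [1] by including the active $h_i$ in the terminal rank condition, and it removes the switching assumption. Cases (d) and (e) repair the other two settings.

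**Remark 3.3 (Sharpness of case (a)).** Suppose that complete chains exist at all slack pairs. Each local maximum value of $W$ is its maximum over an interval with rational endpoints. Hence optimal trajectories that are not bang-ride occur for at most countably many optimal values.

Suppose also that $x_0$ is an equilibrium for a slack input and that the infima defining $W$ are attained whenever they are finite. Waiting at $x_0$ shows that $W$ is nonincreasing. It also gives an optimum that is not bang-ride whenever $W(T)=W(t_f)$ for some $T<t_f$. So all optimal trajectories are bang-ride iff $W(T)>W(t_f)$ for every $T<t_f$.

## IV. Bang-Ride Control Without Controllability

### A. Introduction

Example 2.1 also has a bang-ride solution: apply $u=1$ until $x=1$ and then stay there. This weaker conclusion is enough to justify restricting a search to bang-ride inputs. It needs neither completeness of the chain nor any terminal hypothesis.

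### B. Existence of Bang-Ride Solutions

**Theorem 4.1.** Suppose that a chain exists at every slack pair. For every admissible trajectory $\hat x$ on $[0,t_f]$ and every $\varepsilon>0$, there is a bang-ride admissible trajectory $x$ on $[0,t_f]$ with the same endpoints and $\|x-\hat x\|_\infty<\varepsilon$.

Hence, if $l$ is constant and (2) has a solution, it has a bang-ride solution. The same holds for general $l$ if (6b) has a chain at every slack pair.

By Remark 3.1, the theorem covers every single-input linear system under arbitrary continuous constraints. The resulting input is measurable and may switch infinitely often.

## V. Necessity of the System Properties

### A. Bracket Distributions

Let $\Delta_k$ be the distribution spanned by the brackets
$$[Z_1,[Z_2,\dots,[Z_m,g]\cdots]],\qquad Z_i\in\{f,g\},\quad0\le m<k.$$
A point is *regular* if $\Delta_1,\dots,\Delta_{n+1}$ have constant rank near it. Regular points form an open dense set. Near such a point, the sequence is constant once two consecutive terms agree, so $\Delta_k=\Delta_n$ for $k\ge n$.

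The relevant condition is that one constant input generates all these distributions:
$$\Delta_k(x)=\mathrm{span}\{\mathrm{ad}^j_{F^u}g(x)\mid0\le j<k\},\quad k=1,\dots,n.\tag{7}$$

**Proposition 5.1.** Let $\bar x$ be regular and $\bar u\in\mathbb R$.

(a) If (7) holds at $(\bar x,\bar u)$, there is a chain at $(\bar x,\bar u)$ that spans $\Delta_n$.

(b) If (7) fails at $(\bar x,\bar u)$, then for every small $\varepsilon>0$ there are $T>0$ and a smooth $\phi$ such that the problem
$$\min\ \phi(x(T))\quad\text{s.t.}\quad(1),\quad x(0)=\bar x,\quad|u-\bar u|\le\varepsilon/2$$
has a unique solution. This solution is smooth and slack at all times, and $\phi_x\ne0$ at its endpoint.

### B. Necessary and Sufficient Conditions

**Theorem 5.1.** Suppose that all points of $X$ are regular, and let $U$ be a nonempty open interval. Consider the class of all problems (2) for the system (1) with $l\equiv0$, fixed $t_f$, and $[u_{\min},u_{\max}]\subset U$.

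(a) Every solvable problem in the class has a bang-ride solution iff (7) holds on $X\times U$.

(b) The following are equivalent:

- In every problem of the class, each optimal trajectory that satisfies Assumption 3.2 and does not end at a local minimizer of $\phi$ on $\{h\le0,\ z\ge0\}$ is bang-ride.
- Condition (7) holds on $X\times U$, and $\Delta_n(x)=\mathbb R^n$ on $X$.

The obstructions in the proof use only input bounds. Thus, for a constant-rank system, a bang-ride property that holds for all input bounds in $U$ survives the addition of path constraints. No converse is claimed at points that are not regular.

## VI. Application Example: Fast Battery Charging

### A. Charging with the Single-Particle Model

The reduced model in [1] is
$$\dot x=\mathrm{diag}(0,-0.0514,-0.4211,-0.2006,-1.6422)\,x+1_{5\times1}u,$$
where $u$ is the current and the state of charge is an increasing affine function of $x_1$. The eigenvalues are distinct, so the model has a complete chain everywhere.

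Impose current bounds and any finite family of continuous limits, for example on voltage, plating overpotential, and surface concentration. By Theorem 3.1d, every minimum-time charge is bang-ride. By Theorem 3.1b, so is every trajectory that maximizes the charge over a fixed horizon, provided some positive current is slack at its terminal state. For the voltage-constrained problem of [1], it suffices that the zero-current voltage at the terminal state be below the limit. Without this proviso, Theorem 4.1 still gives a bang-ride optimum whenever an optimum exists.

### B. Charging with Nonlinear Relaxation

Consider a charge state and two relaxation states,
$$\dot x_1=u,\qquad\dot x_i=u-r_i(x_i),\quad i=2,3,$$
where $r_i$ is smooth and $r_i'>0$. Put $\kappa_i=r_i''/r_i'$ and $\beta_i=r_i'+(u-r_i)\kappa_i$. Then $g=(1,1,1)$ and
$$\mathrm{ad}_{F^u}g=(0,r_2',r_3'),\quad\mathrm{ad}^2_{F^u}g=(0,r_2'\beta_2,r_3'\beta_3),\quad[g,g_1]=(0,r_2'',r_3'').$$

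Where $\kappa_2\ne\kappa_3$, the point is regular and the classical condition (3a) fails. Condition (7) holds there iff $\beta_2\ne\beta_3$, which excludes exactly one current at each state. If the slack pairs avoid $\beta_2=\beta_3$, complete chains exist and the results for terminal costs and minimum time apply. At the excluded current, Proposition 5.1b gives a problem whose only solution activates no constraint.

## VII. CONCLUSIONS

For single-input systems with complete chains, time-optimal trajectories are bang-ride under arbitrary continuous constraints. Terminal-cost problems need an additional hypothesis, such as one on the horizon or the terminal state. Chains alone guarantee that a solvable terminal-cost problem has a bang-ride solution. At constant rank, these system properties are also necessary in the sense of Theorem 5.1.

For running costs, the conditions given here are only sufficient. Exact conditions for that case, for points of varying rank, and for several inputs are left open.

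## Appendix

### A. Proof of Lemma 3.1

Let $\Phi$ be a fundamental matrix of the linearization along the trajectory, and put $G_j(t)=\Phi(t)^{-1}g_j(x(t))$. These functions are Lipschitz, and (3a) gives, for a.e. $t$,
$$\dot G_j=\Phi^{-1}(g_{j+1}+u[g,g_j])\in G_{j+1}+\mathrm{span}\{G_0,\dots,G_j\}.\tag{8}$$

Suppose that $G_0,\dots,G_{n-1}$ are dependent on a set of positive measure. Then there are $k<n$ and a set $A$ of positive measure on which $\Theta:=G_0\wedge\dots\wedge G_{k-1}\ne0$ and $\Theta\wedge G_k=0$. Here $\Theta=1$ if $k=0$. By (8), $\dot\Theta$ is a multiple of $\Theta$ a.e. on $A$.

Assume that $\Theta\wedge G_i=0$ a.e. on $A$ for all $i\le j$, where $j\ge k$. A Lipschitz function has derivative zero a.e. on its zero set. Differentiating $\Theta\wedge G_j$ and using (8) therefore gives $\Theta\wedge G_{j+1}=0$ a.e. on $A$. By induction, all $G_j(t)$ lie in a $k$-dimensional space for a.e. $t\in A$, contradicting (3b).

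Hence $g_0,\dots,g_{n-1}$ is a frame near $x(t)$ for a.e. $t$. Coefficients in a smooth frame are smooth. So (3a) shows that $e_j=g_{j-1}$ is a complete chain, with $c_{j+1,j}=-1$. ∎

### B. Proof of Lemma 3.2

We deform the input while keeping the endpoint fixed, using a continuation method in the spirit of [21]. Put $(\bar x,\bar u)=(x(t_0),u(t_0))$ and $R=1+\max(|u_{\min}|,|u_{\max}|)$. For $v\in L^\infty(0,1)$ with $\|v\|_\infty<R$, let $x_v$ solve
$$x_v'=\rho F(x_v,v),\qquad x_v(0)=\bar x.$$
For small $\rho$, this solution stays within $C\rho$ of $\bar x$ on $[0,1]$, uniformly in $v$.

*Step 1: The derivative of the endpoint.* By (4),
$$\frac{d}{d\tau}e_j(x_v)=\rho F_xe_j-\rho\sum_ic_{ij}e_i.$$
Substitution in the variational equation shows that the derivative of $x_v$ in a direction $w$ is
$$\sum_{j=1}^r\rho^j\zeta_j\,e_j(x_v),\tag{9}$$
where $\zeta(0)=0$ and, with $\delta_{i1}$ the Kronecker symbol,
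$$\zeta_i'=\delta_{i1}w+\sum_{j\ge\max(1,i-1)}\rho^{j+1-i}c_{ij}(x_v,v)\,\zeta_j.\tag{10}$$
Define $\Lambda_vw:=\zeta(1)$.

Let $S$ be the constant matrix whose only nonzero entries are $S_{j+1,j}=c_{j+1,j}(\bar x,\bar u)$. Let $\Lambda$ be the map obtained by using $S$ as the system matrix in (10). The two system matrices differ by at most $C(\rho+\|v-\bar u\|_1)$ in $L^1$. Gronwall's inequality gives
$$|\Lambda_vw-\Lambda w|\le C(\rho+\|v-\bar u\|_1)\|w\|_1.$$

The $i$th component of $\Lambda w$ is a nonzero multiple of $\int_0^1(1-\tau)^{i-1}w\,d\tau$. So $\Lambda$ is invertible on the space $\mathcal P$ of polynomials of degree less than $r$. It follows that $\Lambda_v|_{\mathcal P}$ has a uniformly bounded inverse whenever $\rho+\|v-\bar u\|_1$ is small enough.

*Step 2: Continuation.* Let $\chi$ be a polynomial of degree $r$, orthogonal to $\mathcal P$ in $L^2(0,1)$, with $\|\chi\|_2=1$. Put
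$$v^0(\tau)=u(t_0+\rho\tau),\qquad v^1=\bar u+2\delta\chi.$$
Since $t_0$ is a Lebesgue point, for each $\delta>0$ we have $\|v^0-\bar u\|_1\le\delta/\|\chi\|_\infty$ for all small $\rho$.

For $\alpha\in[0,1]$, set $v_\alpha=(1-\alpha)v^0+\alpha v^1+\pi(\alpha)$, where $\pi(\alpha)\in\mathcal P$ solves
$$\frac{d\pi}{d\alpha}=-(\Lambda_{v_\alpha}|_{\mathcal P})^{-1}\Lambda_{v_\alpha}(v^1-v^0),\qquad\pi(0)=0.$$
While the bounds of Step 1 apply, $\|d\pi/d\alpha\|_\infty\le C\delta$. Hence $\|v_\alpha-\bar u\|_1\le C\delta$ and $\|v_\alpha\|_\infty\le R-1+C\delta$, with $C$ independent of $\delta$ and $\rho$. For a small fixed $\delta$, the solution therefore exists on all of $[0,1]$.

By construction, $\Lambda_{v_\alpha}\partial_\alpha v_\alpha=0$. By (9), the endpoint $x_{v_\alpha}(1)$ does not depend on $\alpha$.

*Step 3: Conclusion.* Define $\tilde u(t_0+\rho\tau)=\tilde v(\tau)$, where $\tilde v=v^1+\pi(1)$. This polynomial is within $C\delta$ of $\bar u$, and its trajectory is within $C\rho$ of $\bar x$. So the trajectory is slack for small $\delta$ and $\rho$. Orthogonality gives
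$$\|\tilde v-v^0\|_2\ge\int_0^1(\tilde v-v^0)\chi=2\delta+\int_0^1(\bar u-v^0)\chi\ge\delta.$$
The first row of (10) gives $|\int_0^1w|\le C\rho\|w\|_1$ whenever $\Lambda_vw=0$. Apply this to $w=\partial_\alpha v_\alpha$ and integrate in $\alpha$ to get $|\int_0^1(\tilde v-v^0)|\le K\rho$. These two bounds are (5).

Finally, $\Lambda_{\tilde v}$ is onto. For a complete chain, (9) then shows that the derivative of the endpoint is onto. ∎

### C. Proof of Proposition 3.1

We first find an interval $I=[t_0,t_1]\subset(0,t_f)$ and a trajectory on $I$ from $x(t_0)$ to $x(t_1)$ with two properties: it stays in a compact set of slack pairs, and its linearization is controllable.

Under Assumption 3.1a, Lemma 3.2 provides it. Under Assumption 3.1b, take a slack time $t_0$ at which $u$ is continuous, a short interval $I$, and the trajectory itself. If a row vector $\lambda$ satisfies $\lambda G_0\equiv0$ on $I$, then (8) gives $\lambda G_j\equiv0$ for all $j$. So $\lambda=0$ by (3b), which proves controllability.

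Rescale $I$ to $[0,1]$, so that this trajectory solves $x'=\rho F(x,v)$. Choose bounded $w_1,\dots,w_n$ such that the endpoint under $v+\sum_ia_iw_i$ has an invertible derivative with respect to $a$ at $a=0$. By the implicit function theorem, every point near $x(t_1)$ is reached from $x(t_0)$ in every duration near $\rho$, with $a$ small. These trajectories are slack, so $(t_1,x(t_1))$ is interior to $\mathcal R$.

The dynamics and constraints do not depend on time. Appending the original trajectory on $[t_1,t_f]$ thus proves the last claim. ∎

### D. Proof of Proposition 3.2

We adapt Soner's construction of neighboring admissible trajectories [16] and run it backward in time.

By Assumption 3.2a, $Q$ has a finite cover by small balls with the following property. On the concentric ball of twice the radius, each $s_i$ is negative or satisfies $\varsigma\,\partial s_i/\partial u\ge c>0$, for a sign $\varsigma$ that depends only on the ball. Hence there are a measurable sign $\varsigma(t)$ and $L>0$ such that the *tracking input*
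$$u(t)-L\varsigma(t)\,|\tilde x-x(t)|$$
satisfies $s\le0$ for a.e. $t$ and all $\tilde x$ uniformly near $x(t)$. Under this input, the error $\eta=\tilde x-x$ satisfies $|\dot\eta|\le L'|\eta|$ for some $L'$.

Call $t$ *good* if $\mathcal R$ contains all $(T,\xi)$ near $(t,x(t))$ with $h(\xi)\le0$. The time $t_1$ of Proposition 3.1 is good. By compactness, it suffices to give each $\tau\in[t_1,t_f]$ a relatively open interval $I\ni\tau$ such that, for $a<b$ in $I$, goodness of $a$ implies goodness of $b$.

If $h(x(\tau))<0$, choose $I$ with $h(x(t))<0$ on its closure. Running the tracking input backward from a point near $x(b)$ proves the implication.

Otherwise, take $w$ from Assumption 3.2b and put $\nu=F(x(\tau),w)$. Choose $\theta>0$ and an open ball $B$ around $x(\tau)$ on which:

- $s(\cdot,w)<0$ and $|F(\cdot,w)-\nu|\le\theta$;
- the $h_i$ inactive at $\tau$ are negative;
- the $h_i$ active at $\tau$ satisfy $(h_i)_x\nu'>0$ whenever $|\nu'-\nu|\le3\theta$.

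Choose $I$ with $x(\bar I)\subset B$ and $(e^{L'|I|}-1)(|\nu|+2\theta)\le\theta$.

Let $\xi$ be near $x(b)$ with $h(\xi)\le0$, and put $d=|\xi-x(b)|/\theta$. Run the constant input $w$ backward from $\xi$ for a duration $d$. This arc is admissible, and it arrives at a point $\xi'$ with $|\xi'-x(b)+d\nu|\le2\theta d$.

Next run the tracking input backward on $[a,b]$ from $\tilde x(b)=\xi'$. The choice of $I$ gives $|\eta(t)+d\nu|\le3\theta d$. By the mean value theorem, $h_i(\tilde x(t))\le h_i(x(t))\le0$ for the constraints active at $\tau$.

We have joined $\tilde x(a)$ to $\xi$ admissibly in time $b-a+d$. As $\xi\to x(b)$, we have $d\to0$ and $\tilde x(a)\to x(a)$. So $b$ is good if $a$ is. ∎

### E. Proof of Theorem 3.1

Suppose that the optimal trajectory is not bang-ride. Each case gives a contradiction.

(a) Proposition 3.1 gives $W(T)\le\phi(x^\star(t_f))=W(t_f)$ for all $T$ near $t_f$.

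(b) Take one of the given continuations, with a small duration $d$. By Proposition 3.1, $x^\star(t_f)$ can be reached at time $t_f-d$. Appending the continuation lowers the cost at time $t_f$.

(c) By Proposition 3.2, a nearby point with $h\le0$, $z\ge0$, and smaller $\phi$ can be reached at time $t_f$.

(d) Restrict $X$ to the open set where $l$ has the same sign as along $x^\star$. The time change preserves admissibility and null sets. The running cost is then the duration in (6a), multiplied by this sign. Proposition 3.1 changes that duration in either direction without changing the endpoint, so the cost can be lowered.

(e) Proposition 3.1 for (6b) gives a trajectory that reaches $x^\star(t_1)$ at time $t_1$ with a smaller $x_{n+1}$. Continuing with $u^\star$ lowers the cost. ∎

### F. Proof of Theorem 4.1

The Baire category method for bang-bang problems is used in [14]. We use its continuity-point form [15], together with Lemma 3.2.

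Reduce $\varepsilon$ so that the closed $\varepsilon$-tube around $\hat x$ is a compact subset of $X$. Let $\mathcal S\subset L^2(0,t_f)$ consist of the inputs of admissible trajectories that have the endpoints of $\hat x$ and satisfy $\|x-\hat x\|_\infty\le\varepsilon$. Its weak closure $\mathcal K$ is compact and metrizable in the weak topology.

Trajectories in the tube are uniformly Lipschitz, and (1) is affine in $u$. By the Arzelà–Ascoli theorem and uniqueness of solutions, the map $u\mapsto x_u$ is well defined and continuous from $\mathcal K$ to the uniform norm.

By Parseval's identity, $\|u\|_2^2$ is a pointwise limit of weakly continuous functions. By Baire's theorem, its continuity points are dense in $\mathcal K$. Choose such a point $u$ with $\|x_u-\hat x\|_\infty<\varepsilon$. Every sequence in $\mathcal K$ that converges weakly to $u$ then converges in norm. Apply this to a sequence from $\mathcal S$ and pass to an a.e. convergent subsequence. Continuity of $s$ and $h$ gives $u\in\mathcal S$.

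Suppose that $(x_u,u)$ is not bang-ride. Lemma 3.2 applies at a.e. slack time. Hence it applies with one common $\delta>0$ on a set $E$ of outer measure $\mu>0$.

Fix an integer $m$. The intervals from the lemma with $t_0\in E$, $\rho\le1/m$, and $K\rho\le1/m$ form a Vitali cover of $E$. Select finitely many disjoint ones of total length at least $\mu/2$. Perform the replacement on each, and call the resulting input $u_m$.

The new trajectory is admissible and equals $x_u$ outside these intervals. Since they have length at most $1/m$, it stays in the tube for large $m$. Thus $u_m\in\mathcal S$. By (5),
$$\sup_t\Big|\int_0^t(u_m-u)\Big|\le\frac{t_f+u_{\max}-u_{\min}}m,\qquad\|u_m-u\|_2^2\ge\frac{\delta^2\mu}2.$$
So $u_m$ converges to $u$ weakly but not in norm, a contradiction.

The statements about (2) follow because the replacement preserves the duration and the terminal state, including $x_{n+1}$ in the case of (6b). ∎

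### G. Proof of Proposition 5.1

We work near $\bar x$. Bracketing with $f$ or $g$ maps sections of $\Delta_j$ into $\Delta_{j+1}$. The Jacobi identity therefore gives
$$[\Delta_i,\Delta_j]\subseteq\Delta_{i+j}.\tag{11}$$
Put $d_j=\mathrm{ad}^{j-1}_{F^{\bar u}}g$.

For (a), let $r$ be the rank of $\Delta_n$. If $r=0$, the single field $g=0$ is a chain. Otherwise, (7) shows that the ranks increase by one until they reach $r$. So $d_1,\dots,d_j$ is a frame of $\Delta_j$ for $j\le r$, and $\Delta_{r+1}=\Delta_r$. Thus $e_j=d_j$ satisfies (4), with $c_{j+1,j}(\cdot,\bar u)=-1$.

For (b), we construct a singular arc and prove that it is the unique minimizer. The coordinates are an iterated Goh transformation [19], analyzed with weights as in [22]. The use of an annihilating one-form is inspired by [17], [18]. The remainder is absorbed by inequalities of Gagliardo–Nirenberg type, as in [20].

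*Step 1: A singular arc.* Let $k+1$ be the first index at which (7) fails. The sequence $\Delta_j$ has not stabilized before this index, so $d_1,\dots,d_j$ is a frame of $\Delta_j$ for $j\le k$. The space $\Delta_{k+1}(\bar x)$ is spanned by $d_1,\dots,d_{k+1}$ and $[g,d_k]$. Hence some row vector $\lambda_0$ annihilates $d_1,\dots,d_{k+1}$ at $\bar x$ and satisfies $\lambda_0[g,d_k](\bar x)\ne0$.

Starting from $(\bar x,\lambda_0)$, solve
$$\dot x^\circ=F(x^\circ,u^\circ),\qquad\dot\lambda=-\lambda F_x(x^\circ,u^\circ),\qquad u^\circ=\bar u-\frac{\lambda d_{k+1}}{\lambda[g,d_k]}$$
near $t=0$. The input $u^\circ(t)$ is smooth and $u^\circ(0)=\bar u$.

The derivative of $\lambda d_k$ vanishes by the choice of $u^\circ$. For $j<k$, the derivative of $\lambda d_j$ is a linear combination of $\lambda d_1,\dots,\lambda d_k$. So $\lambda(t)$ annihilates $\Delta_k(x^\circ(t))$.

*Step 2: The index $k$ is even.* On $(t,x)$-space, define
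$$Y=\partial_t+f+u^\circ(t)g,\qquad\gamma(t)=(t,x^\circ(t)),\qquad e_1=g,\quad e_{j+1}=[e_j,Y].$$
Each $e_j$ is a time-dependent section of $\Delta_j$. At $t=0$, it equals $\pm d_j$ modulo $\Delta_{j-1}$ for $j\le k$. Thus $e_1,\dots,e_j$ is a frame of $\Delta_j$ for $j\le k$, and $\lambda[e_1,e_k]\ne0$ near $t=0$.

For a field $Z$ without $\partial_t$ component, the derivative of $\lambda Z$ along $\gamma$ is $\lambda[Y,Z]$. If $i+j=k$, then (11) gives $\lambda[e_i,e_j]=0$. Differentiation yields
$$\lambda[e_{i+1},e_j]+\lambda[e_i,e_{j+1}]=0.$$
Therefore $\lambda[e_i,e_{k+1-i}]=(-1)^{i-1}\lambda[e_1,e_k]$ for $1\le i\le k$. Taking $i=k$ shows that $k=2q$ is even. Taking $i=q$, and changing the sign of $\lambda$ if necessary, gives $\lambda[e_q,e_{q+1}]>0$.

*Step 3: Coordinates.* Let the columns of $\Sigma\in\mathbb R^{n\times(n-q)}$ span a complement of $\Delta_q(\bar x)$. With $\exp$ denoting flows, put
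$$p(t,\sigma)=\exp(tY)(0,\bar x+\Sigma\sigma),\qquad\Psi_y=\exp(y_1e_1)\circ\dots\circ\exp(y_qe_q).$$
Then $(t,y,\sigma)\mapsto\Psi_y(p(t,\sigma))$ is a chart that preserves $t$. In this chart, $\gamma$ is the line $y=0$, $\sigma=0$.

A trajectory with input $u^\circ+v$ has velocity $Y+ve_1$. Differentiate its coordinate representation and pull back by $\Psi_y$. Since $\partial_tp=Y(p)$, we obtain the identity
$$\sum_{j=1}^q(\dot y_j-\delta_{j1}v)E_j+p_\sigma\dot\sigma=D\tag{12}$$
between vectors at $p$, where
$$D=\Psi_y^*Y-Y,\qquad E_j=\big(\exp(y_{j+1}e_{j+1})\circ\dots\circ\exp(y_qe_q)\big)^*e_j.$$

Give the monomial $y^\alpha$ the weight $\langle\alpha\rangle=\sum_jj\alpha_j$. Say that a function has *order at least $m$* if, for every $(t,\sigma)$, its Taylor series in $y$ contains only monomials of weight at least $m$. For $\alpha\ne0$, the coefficient of $y^\alpha$ in $D$ is
$$\frac1{\alpha!}\,\mathrm{ad}_{e_q}^{\alpha_q}\cdots\mathrm{ad}_{e_1}^{\alpha_1}Y\in\Delta_{\langle\alpha\rangle+1}.$$
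Likewise, the coefficient of $y^\alpha$ in $E_j$ lies in $\Delta_{\langle\alpha\rangle+j}$.

Write (12) in the basis formed by $e_1,\dots,e_q$ and the columns of $p_\sigma$. It becomes $MP=D$, where
$$P=(\dot y_1-v,\dot y_2,\dots,\dot y_q,\dot\sigma)$$
and $M$ is the identity at $y=0$. Put $m_i=\min(i,q+1)$. By the preceding inclusions, $M_{ij}$ has order at least $m_i-m_j$, and $D_i$ has order at least $m_i-1$. The formal Neumann series shows that $M^{-1}$ obeys the same order bounds as $M$.

Thus $P$ is a smooth function of $(t,y,\sigma)$ that vanishes at $y=0$, and $P_i$ has order at least $m_i-1$. Its linear part in $y$ is the coordinate vector of $\sum_{j\le q}y_je_{j+1}$.

*Step 4: Estimates on the velocities.* Let $|v|\le\varepsilon$ on $[0,T]$, and let the trajectory start at $\bar x$. Put
$$\eta=y/\varepsilon,\qquad N=\max_{j\le q}|\eta_j|^{1/j},\qquad\mu=\varepsilon+T^{1/q}.$$
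All constants below are independent of $v$ and of small $\varepsilon$ and $T$. Gronwall's inequality gives $|\eta|\le CT$, so $N\le C\mu\le1$.

Suppose that the Taylor series of a smooth function contains only monomials of weight at least $m$ and degree at least $a$. Taylor's theorem then bounds the function by $C\varepsilon^aN^m$. For $j<q$, the linear part of $P_{j+1}$ is $y_j$ plus a multiple of $y_q$, and $|\eta_q|\le N^q\le C\mu N^j$. Consequently,
$$|\dot\eta_{j+1}-\eta_j|\le C\mu N^j\ \ (j<q),\qquad|\dot\eta_j|\le CN^{j-1}\ \ (j\le q),\qquad|\dot\sigma|\le C\varepsilon N^q.\tag{13}$$

*Step 5: The terminal cost.* Since $\Delta_k$ has constant rank, there is a smooth one-form $\omega$ in the $x$ directions that annihilates $\Delta_k$ and equals $\lambda$ along $\gamma$. Applying it to (12) at $p$ gives
$$\omega(p_\sigma)\dot\sigma=\omega(D)-\sum_{j\le q}P_j\,\omega(E_j).$$

Here $\omega(D)$ has order at least $2q$, and $\omega(E_j)$ has order at least $2q+1-j\ge q+1$. So the right side has order at least $2q$. Each product $P_j\omega(E_j)$ contains only monomials of degree at least three.

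The only monomial of weight at least $2q$ and degree at most two is $y_q^2$. Its coefficient is $\frac12\omega([e_q,e_{q+1}])$, which is at least some $c>0$ near $(0,\bar x)$. Hence
$$\omega(p_\sigma)\dot\sigma\ge c\,\varepsilon^2\eta_q^2-C\varepsilon^3N^{2q}.\tag{14}$$

At $\sigma=0$, the row $\omega(p_\sigma)$ pairs a solution of the adjoint equation with solutions of the variational equation. It therefore equals the constant $\ell=\lambda_0\Sigma$, and $\ell\ne0$ because $\lambda_0\neq0$ annihilates $\Delta_q(\bar x)$. It follows that $|\omega(p_\sigma)-\ell|\le C|\sigma|$.

Define
$$J=\int_0^TN^{2q}dt,\qquad J_j=\int_0^T|\eta_j|^{2q/j}dt,$$
so that $J\le\sum_jJ_j$. By (13) and the Cauchy–Schwarz inequality,
$$\int_0^T|\sigma||\dot\sigma|\,dt\le\Big(\int_0^T|\dot\sigma|\,dt\Big)^2\le C\varepsilon^2TJ.$$
Integrating (14) now gives $\ell\sigma(T)\ge\varepsilon^2(cJ_q-C\mu J)$.

In the chart at time $T$, define
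$$\phi=\ell\sigma+|y|^2,$$
and extend it to $X$ by a cutoff away from the reachable endpoints. Then $\phi(x^\circ(T))=0$ and $\phi_x(x^\circ(T))\ne0$. Any trajectory with $\phi(x(T))\le0$ satisfies
$$|\eta(T)|^2+J_q\le C\mu J.\tag{15}$$

*Step 6: Uniqueness.* Assume (15). Fix $j<q$ and put $a=2q/j>2$. Since $\eta(0)=0$, integration by parts gives
$$\int_0^T|\eta_j|^{a-2}\eta_j\dot\eta_{j+1}\,dt=\big(|\eta_j|^{a-2}\eta_j\eta_{j+1}\big)(T)-(a-1)\int_0^T|\eta_j|^{a-2}\dot\eta_j\eta_{j+1}\,dt.$$

By (13), the left side is at least $J_j-C\mu J$. The boundary term is at most $|\eta(T)|^2\le C\mu J$. The last integrand is bounded in absolute value by $CN^{2q-j-1}|\eta_{j+1}|$. If $J>0$, Hölder's inequality and (15) give
$$\frac{J_j}J\le C\mu+C\Big(\frac{J_{j+1}}J\Big)^{(j+1)/(2q)}\quad(j<q),\qquad\frac{J_q}J\le C\mu.$$
By downward induction on $j$, all these ratios are below $1/q$ when $\mu$ is small enough. This contradicts $J\le\sum_jJ_j$.

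Hence $J=0$ and $y\equiv0$. Since $P$ vanishes at $y=0$, we get $v=\dot y_1-P_1=0$ a.e.

Finally, choose $T$ so small that $|u^\circ-\bar u|<\varepsilon/2$ on $[0,T]$. Every input with $|u-\bar u|\le\varepsilon/2$ then has $|u-u^\circ|\le\varepsilon$. So $u^\circ$ is the unique minimizer, and it is slack at all times. ∎

### H. Proof of Theorem 5.1

If (7) holds on $X\times U$, Proposition 5.1a gives a chain at every slack pair. These chains are complete if $\Delta_n=\mathbb R^n$. Sufficiency in (a) and (b) then follows from Theorem 4.1 and Theorem 3.1c.

If (7) fails somewhere in $X\times U$, Proposition 5.1b gives a problem in the class whose only solution is not bang-ride. Input bounds alone satisfy Assumption 3.2, and $\phi_x\ne0$ at the endpoint. So (7) is necessary in both parts.

It remains to treat the case where (7) holds but $\Delta_n(\bar x)\ne\mathbb R^n$ for some $\bar x$. By (11), $\Delta_n$ is involutive. The Frobenius theorem gives a smooth $\phi$ whose differential is nonzero and annihilates $\Delta_n$ near $\bar x$.

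Take $x_0=\bar x$, bounds $u_{\min}<u_{\max}$ in $U$, no other constraints, and a short horizon. By (9) and Proposition 5.1a, the derivative of the endpoint with respect to the input takes values in $\Delta_n$. Hence $\phi(x(t_f))$ is constant on the convex set of admissible inputs. A constant input strictly between the bounds is then optimal and not bang-ride, so the first statement in (b) fails. ∎
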